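# A general approximation upper bound in $L^p$ norm, and the limits of packing lower bounds for feed-forward neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Achour, Foucault, Gerchinovitz and Malgouyres bounded the $L^p(\mu)$ approximation error of neural networks from below, for any probability measure $\mu$, using the packing numbers of the target set. We study how far such bounds can be improved. We first prove a converse: for every set of functions generated by maxima, an upper bound on the packing numbers implies an approximation rate, with no logarithmic loss. We also remove two logarithms from the general lower bound.

We then consider multivariate monotonic functions, under any measure for which their log packing number has order $\varepsilon^{-\alpha}$. Networks with $W$ weights and bounded depth always achieve the error $W^{-1/\alpha}$. If the marginals of $\mu$ are regular, deep ReLU networks achieve $W^{-2/\alpha}$ up to log factors, as the packing bound predicts. For other measures this prediction fails: we prove a lower bound of order $W^{-1/\alpha}$ for all depths, all piecewise-polynomial activations and the sigmoid. Every intermediate exponent also occurs for ReLU networks.

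## 1 Introduction

Many limitations of neural networks are proved by counting: a small family of functions cannot come close to every member of a large one. Such arguments need very little information about the functions to be approximated. For the same reason, they say nothing about their own accuracy, which is usually established by building networks for one target set and one input distribution at a time.

**Setting and related works.** Let $F$ be a set of $[0,1]$-valued functions, $\mu$ a probability measure, $1\le p<\infty$, and $\sigma$ an activation function. We study
$$
E_\sigma(W,L)=\min_{\mathcal A}\ \sup_{f\in F}\ \inf_{g\in H_{\mathcal A}}\|f-g\|_{L^p(\mu)} .
$$
Here $\mathcal A$ ranges over architectures with at most $W$ weights and depth at most $L$, and $H_{\mathcal A}$ is the set of functions that $\mathcal A$ computes with arbitrary real weights. Taking $L=W$ leaves the depth free. Suppose that the packing numbers of $F$ in $L^p(\mu)$ satisfy
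$$
c_0\,\varepsilon^{-\alpha}\le \log M(\varepsilon,F)\le C_0\,\varepsilon^{-\alpha}\qquad\text{for all small }\varepsilon>0. \tag{1}
$$
From the left inequality alone, Achour et al. [AFGM22, Corollary 1] deduce that a piecewise-polynomial activation of degree $\nu$ satisfies
$$
E_\sigma(W,L)\gtrsim
\begin{cases}
(W^2\log^2W)^{-1/\alpha}&\text{if }\nu\ge2,\\
(LW\log^3W)^{-1/\alpha}&\text{if }\nu=1,\\
(W\log^3W)^{-1/\alpha}&\text{if }\nu=0.
\end{cases} \tag{2}
$$
For the sigmoid, their method gives $W^{-4/\alpha}$ up to log factors. For monotonic functions and the Lebesgue measure, they nearly match the last line of (2), and leave the other two open.

**Existing upper bounds in $L^p(\mu)$ norm.** The construction of [AFGM22] follows a dyadic partition of Gao and Wellner [GW07], which is tailored to the Lebesgue measure. For that measure and $p<d/(d-1)$, Siegel's results on Besov balls [Sie23a] give the rate $W^{-2/d}$ for monotonic functions of $d$ variables and deep ReLU networks. For other measures, the bounds of [VP19, NI20] concern smooth or piecewise smooth targets, with rates expressed through the ambient dimension or the dimension of the support. We know of no earlier result that derives a network approximation rate for monotonic functions from (1) alone.

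**Main contributions and outline of the paper.** In Section 2 we show that, for any set generated by maxima of simple functions, the right inequality in (1) implies that $n$ simple functions achieve the error $n^{-1/\alpha}$ (Theorem 1). We also improve every line of (2) by a factor $\log^{2/\alpha}W$, for every $F$ and $\mu$ (Theorem 2).

In Section 3 we turn to monotonic functions. For **every** measure satisfying (1), Heaviside networks obey
$$
(W\log W)^{-1/\alpha}\lesssim E_\sigma(W,L)\lesssim W^{-1/\alpha}\qquad(L\ge9),
$$
and so do ReLU networks of any fixed depth $L\ge 9$. If the marginals of $\mu$ have Hölder distribution functions, the second line of (2) is sharp up to log factors for ReLU networks of every depth $9\le L\le W$.

In Section 4 we show that some regularity is necessary. There are measures satisfying (1) for which all three lines of (2), and the sigmoid bound, can be raised to $W^{-1/\alpha}$ (Theorem 3). For Heaviside, ReLU and sigmoid networks, this is the largest possible improvement up to a constant. One of these measures gives exactly the same packing numbers as the Lebesgue measure. Finally, the exponents compatible with (1) for deep ReLU networks form exactly the interval $[1/\alpha,2/\alpha]$ (Proposition 3).

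Section 5 gives further applications. Three proofs are deferred to the supplement.

**Additional bibliographical remarks.** Theorem 1 is in the spirit of Donoho's link between entropy and sparsity in unconditional bases [Don93]. Its pigeonhole step is modelled on Beck's partial colouring method [Bec81].

One of the two logarithms removed in Theorem 2 can already be saved with classical pseudo-dimension estimates; see [YF26, MY26] for recent bounds of this kind. Both are avoided for Sobolev balls in [Sie23a]. Covering bounds with the additive form of (5) below are known for bounded weights [OB24]. Our proof combines the component counting of [War68, KM97] with the layer-by-layer counting of [BMM98, BHLM19].

Section 4 builds on an idea of Sontag [Son97]: separating many close pairs in general position requires proportionally many parameters. Siegel [Sie23b] quantified this for ReLU interpolation. We need a single measure and a single target that work for all $W$, while keeping the packing numbers prescribed.

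**Definitions and notation.** We use the networks of [AFGM22]. An architecture is a directed acyclic graph with one linear output neuron, and skip connections are allowed. The weights are the edge coefficients and the biases, and the depth is the length of a longest path. A piecewise-polynomial activation has $K\ge2$ interval pieces of degree at most $\nu$, and may be discontinuous. The Heaviside, ReLU and sigmoid activations are $\mathbf 1_{t\ge0}$, $\rho(t)=\max(t,0)$ and $1/(1+e^{-t})$.

We write $\|\cdot\|$ for the $L^p(\mu)$ norm and $\lambda$ for the Lebesgue measure. The packing number $M(\varepsilon,F)$ is the largest size of a subset of $F$ whose pairwise distances exceed $\varepsilon$. For real $k>0$, let
$$
e_k(F)=\inf\{\varepsilon>0:\ \log M(\varepsilon,F)<k\}.
$$
Vectors are ordered coordinatewise, and $\mathcal M^d$ is the set of non-decreasing Borel functions from $[0,1]^d$ to $[0,1]$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $W$, $L$, $n$ or $\varepsilon$.

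We use two classical facts.

* **(VG)** (Varshamov–Gilbert.) There are at least $e^{N/8}$ subsets of $\{1,\dots,N\}$ whose pairwise symmetric differences have more than $N/4$ elements.
* **(W)** ([War68], in the form of [GJ95].) Any $s\ge k$ real polynomials in $k$ variables, of degree at most $\Delta\ge1$, take at most $(8e\Delta s/k)^k$ sign vectors in $\{-1,0,1\}^s$.

## 2 General approximation bounds in $L^p(\mu)$ norm

### 2.1 Main results

For $\mathcal D\subset L^p(\mu)$, let $\mathcal D_n$ be the set of pointwise maxima of $n$ elements of $\mathcal D$, with repetitions allowed. We say that $F$ is *max-generated by* $\mathcal D$ if $\bigcup_n\mathcal D_n$ is a dense subset of $F$.

**Theorem 1.** *Let $\mu$ be any probability measure, and let $F\subset L^p(\mu)$ be max-generated by $\mathcal D$. For every $n\ge1$,*
$$
\sup_{f\in F}\inf_{g\in\mathcal D_n}\|f-g\|\le\sum_{j\ge0}e_{(8/7)^j\,n/8}(F). \tag{3}
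$$
*In particular, if $\log M(\varepsilon,F)\le C_0\varepsilon^{-\alpha}$ for all $\varepsilon>0$, then*
$$
\sup_{f\in F}\inf_{g\in\mathcal D_n}\|f-g\|\le\frac{(8C_0)^{1/\alpha}}{1-(7/8)^{1/\alpha}}\;n^{-1/\alpha}. \tag{4}
$$

The domain, its dimension, the measure and $p$ enter only through the packing numbers. For $[0,1]$-valued functions we have $M(1,F)=1$, so (1) implies the hypothesis of (4) after enlarging $C_0$.

For the lower bound, define
$$
V=\begin{cases}
W^2&\text{if }\nu\ge2,\\
\min\{W^2,\ LW\log W\}&\text{if }\nu=1,\\
W\log W&\text{if }\nu=0.
\end{cases}
$$

**Theorem 2.** *Let $\mu$ be a probability measure on a measurable subset of $\mathbb R^d$, and let $F$ be a set of measurable $[0,1]$-valued functions on it. Let $\mathcal A$ have $W$ weights, depth $L$ and a piecewise-polynomial activation. If $\sup_{f\in F}\inf_{g\in H_{\mathcal A}}\|f-g\|<\varepsilon\le1/2$, then*
$$
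\log M(3\varepsilon,F)\le cV+2pW\log(1/\varepsilon), \tag{5}
$$
*where $c$ depends only on $K$ and $\nu$. In particular, the left inequality in (1) implies*
$$
E_\sigma(W,L)\gtrsim V^{-1/\alpha}. \tag{6}
$$

The gain comes from the last term of (5). There $\log(1/\varepsilon)$ is multiplied by the number of weights, which can be much smaller than the pseudo-dimension.

### 2.2 Proof of Theorem 1

If two maxima built from very different terms are close, then many of the terms are nearly redundant. The next lemma uses this to delete a fixed fraction of them.

**Lemma 1.** *Let $N\ge2$, $g\in\mathcal D_N$ and $\varepsilon>e_{N/8}(F)$. There are $1\le N'\le7N/8$ and $g'\in\mathcal D_{N'}$ such that $\|g-g'\|\le\varepsilon$.*

*Proof.* Write $g=\max_{i\le N}\varphi_i$ with $\varphi_i\in\mathcal D$. For nonempty $A\subset\{1,\dots,N\}$, the function $g_A=\max_{i\in A}\varphi_i$ belongs to $F$.

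Take a family $\Gamma$ as in (VG), with exactly $\lceil e^{N/8}\rceil<2^N$ members. Replacing each member by its symmetric difference with a fixed non-member, we may assume that $\emptyset\notin\Gamma$.

Since $|\Gamma|>M(\varepsilon,F)$, there are distinct $A,B\in\Gamma$ with $\|g_A-g_B\|\le\varepsilon$. Exchanging them if necessary, we have $|B\setminus A|\ge N/8$. Let $C$ be the complement of $B\setminus A$. Then $A\subset C$, $|C|\le7N/8$ and $g=\max(g_C,g_B)$. Hence, pointwise,
$$
0\le g-g_C=(g_B-g_C)_+\le(g_B-g_A)_+ .
$$
So $g'=g_C$ has the required properties. ∎

*Proof of Theorem 1.* Let $f\in F$ and $\delta>0$. Choose $N_0$ and $g_0\in\mathcal D_{N_0}$ with $\|f-g_0\|\le\delta$. Apply Lemma 1 repeatedly, obtaining $g_i\in\mathcal D_{N_i}$, and stop at the first $r$ with $N_r\le n$. We may require
$$
\|g_i-g_{i+1}\|\le e_{N_i/8}(F)+2^{-i-1}\delta .
$$
For $0\le j<r$ we have $N_{r-1-j}\ge(8/7)^jn$. As $e_k(F)$ is non-increasing in $k$, the error $\|f-g_r\|$ is at most $2\delta$ plus the right-hand side of (3). Letting $\delta\to0$ proves (3).

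Under the additional hypothesis, $e_k(F)\le(C_0/k)^{1/\alpha}$. Summing the geometric series gives (4). ∎

**Remark 1 (The sum in (3) is necessary).** Let $\mathcal D$ consist of $N$ independent standard exponential variables, and take $F=\mathcal D_N$ and $p=2$. A maximum of $k$ of these variables has mean $\sum_{i\le k}1/i$ and variance less than $2$. It therefore lies within $3/2$ of an integer constant, and $M(3,F)\le2+\log N$. Also $e_k(F)=0$ for $k\ge N$. Thus, for $8\log(2+\log N)<n\le N/2$, the sum in (3) has $O(\log(N/n))$ nonzero terms, each at most $3$. Comparing means shows that the left-hand side is at least of order $\log(N/n)$.

### 2.3 Proof of Theorem 2

The following count is proved in Appendix A.

**Lemma 2.** *For any $(x_1,t_1),\dots,(x_m,t_m)\in\mathbb R^d\times\mathbb R$, the number of vectors $(\mathbf 1_{g(x_i)>t_i})_{i\le m}$ with $g\in H_{\mathcal A}$ is at most $e^{c'V}m^W$, where $c'$ depends only on $K$ and $\nu$.*

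*Proof of Theorem 2.* Take a $3\varepsilon$-packing of $F$ of finite size $N\ge2$. Approximate each element within $\varepsilon$ by some $g_a\in H_{\mathcal A}$, and let $\tilde g_a$ be $g_a$ clipped to $[0,1]$. Clipping does not increase the error. So the $\tilde g_a$ are more than $\varepsilon$ apart in $L^p(\mu)$, and hence more than $\varepsilon^p$ apart in $L^1(\mu)$.

A point $(x,t)$ drawn from $\mu\otimes\lambda$, with $t\in[0,1]$, distinguishes $\mathbf 1_{g_a(x)>t}$ from $\mathbf 1_{g_b(x)>t}$ with probability $\|\tilde g_a-\tilde g_b\|_{L^1(\mu)}$. By a union bound, all pairs are distinguished by some set of
$$
m=\lceil2\varepsilon^{-p}\log N\rceil\le3\varepsilon^{-p}\log N
$$
points. Lemma 2 gives
$$
\log N\le c'V+pW\log(1/\varepsilon)+W\log(3\log N).
$$
The last term is at most $\frac12\log N+W\log(6W)$. Since $W\ge2$ and $W\log W\le V$, this proves (5).

Now take $\varepsilon=c_1V^{-1/\alpha}$ with $c_1>0$ small. As $V\le W^2$, the right-hand side of (5) is $O\big((1+\log(1/c_1))V\big)$. By (1), the left-hand side is at least $c_0(3c_1)^{-\alpha}V$. So (5) fails when $c_1$ is small enough, which proves (6). ∎

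## 3 Approximation of monotonic functions under an arbitrary measure

In this section and the next, $F=\mathcal M^d$ and $\mu$ is a Borel probability measure on $[0,1]^d$. For $\mu=\lambda$, $d\ge2$ and $(d,p)\ne(2,2)$, condition (1) holds with $\alpha=\max\{d,p(d-1)\}$ [GW07, Theorem 4.1].

### 3.1 Warmup: monotonic functions as maxima

**Lemma 3.** *For every $\mu$, the set $\mathcal M^d$ is max-generated by*
$$
\mathcal D=\{x\mapsto t\,\mathbf 1_{x\ge z}:\ t\in[0,1],\ z\in[0,1]^d\}.
$$

*Proof.* Finite maxima of these functions belong to $\mathcal M^d$. Each $f\in\mathcal M^d$ is uniformly within $1/r$ of $\max_{1\le k\le r}(k/r)\mathbf 1_{f\ge k/r}$. It therefore suffices to approximate a Borel upper set $S$, in measure, by finite unions of orthants $\{x\ge z\}$.

Choose a compact set $C\subset S$ with $\mu(S\setminus C)\le\delta$. Let $S_m$ be the union of the finitely many orthants with corners $2^{-m}\lfloor2^mz\rfloor$, $z\in C$. By compactness, $S_m$ decreases to $\{x:\ x\ge z\text{ for some }z\in C\}$. This set lies between $C$ and $S$, so $\mu(S_m\triangle S)\le2\delta$ for large $m$. ∎

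### 3.2 Nearly-matching upper bound at bounded depth

**Proposition 1.** *Assume the right inequality in (1). For the Heaviside, ReLU and sigmoid activations, and all large $W$,*
$$
E_\sigma(W,9)\lesssim W^{-1/\alpha}.
$$

For $\mu=\lambda$ and $d\ge3$, this removes the factor $\log W$ that appears in [AFGM22] at $p=d/(d-1)$, at the cost of six more layers.

*Proof.* By Theorem 1 and Lemma 3, it suffices to approximate all of $\mathcal D_n$ arbitrarily well by one architecture with $O(dn)$ weights, for $n=r^2$. Write
$$
g(x)=\max_{i,j\le r}t_{ij}\,a_{ij}(x),\qquad a_{ij}(x)=\mathbf 1_{x\ge z_{ij}},
$$
with the $t_{ij}$ non-increasing in lexicographic order. Two Heaviside layers compute all the $a_{ij}$ with $O(dn)$ weights.

We locate the first nonzero $a_{ij}$ by the block method of [FRW88]. Six more layers compute, in order,
$$
b_i=\bigvee_j a_{ij},\qquad c_i=b_i\wedge\bigwedge_{k<i}\neg b_k,\qquad a'_{ij}=a_{ij}\wedge c_i,
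$$
$$
b'_j=\bigvee_i a'_{ij},\qquad c'_j=b'_j\wedge\bigwedge_{k<j}\neg b'_k,\qquad o_{ij}=c_i\wedge c'_j .
$$
Each expression is one Heaviside neuron with pre-activation in $\mathbb Z+\frac12$, and each layer has $O(r^2)$ weights. The output is $g=\sum_{i,j}t_{ij}o_{ij}$.

For the other two activations, replace $\mathbf 1_{t\ge0}$ by $\rho(kt+1)-\rho(kt)$, or by the sigmoid of $k^2t+k$. This at most quadruples the number of weights. As $k\to\infty$, both functions converge to $\mathbf 1_{t\ge0}$ at every point, and uniformly on $\{|t|\ge1/4\}$. The outputs therefore converge to $g$ pointwise and boundedly, hence in $L^p(\mu)$. ∎

### 3.3 Nearly-matching upper bound at every depth

We call $\mu$ *regular* if there are $C_1,\eta>0$ such that $\mu\{x:x_k\in I\}\le C_1|I|^\eta$ for every coordinate $k$ and every interval $I$. This covers all densities in $L^q$ with $q>1$, and many singular measures.

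**Proposition 2.** *Assume that $\mu$ is regular and that the right inequality in (1) holds. For all large $W$ and all $9\le L\le W$,*
$$
E_\rho(W,L)\lesssim(LW)^{-1/\alpha}\log^{(2d+1)/\alpha}W .
$$

The proof, given in Appendix B, stores the $n$ orthants provided by Theorem 1 in the digits of about $n/L$ weights.

For $\nu\ge2$, finite differences express $\rho$ as a uniform limit of combinations of $\nu$ translates of $\rho^\nu$. Taking $L=W$ therefore shows that the first line of (2) is also sharp up to log factors for the activation $\rho^\nu$.

## 4 Lower bounds that packing numbers do not detect

### 4.1 Measures for which depth does not help

Call $\sigma$ *admissible* if it is piecewise-polynomial or the sigmoid. Set $W_\sigma=K(\nu+2)$ in the first case and $W_\sigma=1$ in the second.

**Theorem 3.** *In both statements below, $\sigma$ is any admissible activation, $W\ge W_\sigma$, and $g$ is any network with activation $\sigma$, at most $W$ weights and arbitrary depth. The measure, the target and the constant do not depend on $\sigma$, $W$ or $g$.*

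*(i) For every $d\ge2$, $1\le p<\infty$ and $\alpha>0$, there are a measure $\mu$ satisfying (1), a function $f\in\mathcal M^d$ and $c>0$ such that*
$$
\|f-g\|_{L^p(\mu)}\ge c\,W^{-1/\alpha}.
$$

*(ii) There are a product measure $\mu$ on $[0,1]^2$ and a function $f\in\mathcal M^2$ such that, for every $1\le p<\infty$, the set $\mathcal M^2$ has the same packing numbers in $L^p(\mu)$ as in $L^p(\lambda)$, and*
$$
\|f-g\|_{L^p(\mu)}\ge\tfrac12\,(384\,W)^{-1/p}.
$$

By Proposition 1, the exact rate in (i) is $W^{-1/\alpha}$ for Heaviside, ReLU and sigmoid networks.

For $p>2$, part (ii) gives two isometric approximation problems, both with $\alpha=p$. Deep ReLU networks have the rate $W^{-2/p+o(1)}$ under $\lambda$, by (6) and Proposition 2. Under $\mu$, their rate is exactly $W^{-1/p}$.

The next proposition, proved in Appendix C, fills the range between these extremes.

**Proposition 3.** *For every $d\ge2$, $1\le p<\infty$, $\alpha>0$ and $\gamma\in[1,2]$, there is a measure satisfying (1) such that, as $W\to\infty$,*
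$$
E_\rho(W,W)\asymp W^{-\gamma/\alpha}\ \text{ if }\gamma<2,
\qquad
E_\rho(W,W)=W^{-2/\alpha+o(1)}\ \text{ if }\gamma=2 .
$$

No other exponent is possible, by (6) and Proposition 1.

### 4.2 Proof of Theorem 3

An *$(n,R)$-array* is a family of pairs of points $(y_{i,u},y'_{i,u})$, where $0\le i<n$ and $0\le u<R$. For each $i$, we require the points $y_{i,0},y'_{i,0},y_{i,1},y'_{i,1},\dots$ to lie in this order on a line parallel to the first axis. A classifier $h:\mathbb R^d\to\{0,1\}$ *separates* a pair if it takes both values on it.

Suppose that a set $\mathcal H$ of classifiers has at most $P$ distinct restrictions to the points of an array. Suppose also that each $h\in\mathcal H$ changes value at most $A$ times along any line. For each $i$, select one of the $R$ pairs, independently and uniformly. A fixed classifier separates each selected pair with probability at most $A/R$. A union bound over restrictions and over sets of indices gives
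$$
\mathbb P\big(\text{some }h\in\mathcal H\text{ separates at least }n/2\text{ selected pairs}\big)\le P\,2^n(A/R)^{n/2}. \tag{7}
$$

For a power of two $n\ge8$, let $\mathcal H_n$ be the set of classifiers $\mathbf 1_{g>1/2}$, where $g$ has at most $n/8$ weights and an admissible activation with $W_\sigma\le n/8$.

**Lemma 4.** *There is an integer $R(n)$ such that, for $\mathcal H=\mathcal H_n$ and every $(n,R(n))$-array, the probability in (7) is at most $1/n$.*

*Proof.* We show that there is $A=A(n)$ with two properties: $\mathcal H_n$ has at most $Am^{n/4}$ restrictions to any $m$ points, and its members change value at most $A$ times along any line. There are finitely many architectures, values of $(K,\nu)$, and ways of assigning each breakpoint to an adjacent piece. We may therefore fix these choices.

For a piecewise-polynomial activation, count its coefficients and breakpoints as additional parameters. There are then at most $n/4$ parameters in all. By enumerating the pieces used by the neurons, we write $g(x)>1/2$ as a fixed Boolean combination of polynomial inequalities in $x$ and the parameters. The first property follows from (W). The second follows by restricting these polynomials to a line.

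For a fixed sigmoid architecture with $k$ weights, the number of restrictions to $m$ points is $O(m^k)$ [KM97; AB99, Theorem 8.13]. The condition $g(x)>1/2$ is definable in the real exponential field, which is o-minimal [Wil96]. Its sections by lines therefore have a uniformly bounded number of connected components.

The right-hand side of (7) is thus at most $A(2nR)^{n/4}2^n(A/R)^{n/2}$, which tends to $0$ as $R\to\infty$. ∎

*Proof of Theorem 3.* Given $W$, let $n$ be the power of two with $8W\le n<16W$. Then $h=\mathbf 1_{g>1/2}$ belongs to $\mathcal H_n$. Our targets will be $\{0,1\}$-valued, so that $|f-g|\ge1/2$ wherever $h\ne f$.

**Part (i): the construction.** For $j\ge3$ and $0\le i<2^j$, let $a_{ji}=2^{-j}+i4^{-j}$, and consider the segment
$$
I_{ji}=[a_{ji},\,a_{ji}+4^{-j})\times\{1-a_{ji}\}\times\{0\}^{d-2}.
$$
Points on different segments are incomparable. By Lemma 4, we can choose points $y_{ji}<y'_{ji}$ on $I_{ji}$ such that every member of $\mathcal H_{2^j}$ separates fewer than half of the pairs of level $j$.

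Let $\mu$ spread the mass $m_j=c_2\,2^{-jp/\alpha}$ equally over the $2^{j+1}$ points of level $j$, where $c_2$ normalizes the total mass. Let $f$ be the indicator of $\bigcup_{j,i}\{x\ge y'_{ji}\}$. Then $f(y_{ji})=0$ and $f(y'_{ji})=1$.

At the level $j$ with $2^j=n$, every unseparated pair contains a point where $h\ne f$. Hence
$$
\|f-g\|\ge\tfrac12(m_j/4)^{1/p}\gtrsim n^{-1/\alpha}. \tag{8}
$$

**Part (i): the packing numbers.** For $A\subset\{0,\dots,2^j-1\}$, take the indicator of $\bigcup_{i\in A}\{x\ge y_{ji}\}$. By (VG), these functions give
$$
\log M\big((m_j/4)^{1/p},\mathcal M^d\big)\ge2^j/8 ,
$$
which implies the left inequality in (1).

For the right inequality, fix $J$. At each level $j\le J$, round the values of a function down to multiples of $2^{-2(J-j)/\alpha}$. If two functions have the same rounded values, the $p$-th power of their distance is at most
$$
\sum_{j\le J}m_j\,2^{-2p(J-j)/\alpha}+\sum_{j>J}m_j=O(2^{-Jp/\alpha}).
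$$
The logarithm of the number of possible roundings is at most
$$
\sum_{j\le J}2^{j+1}\log\big(1+2^{2(J-j)/\alpha}\big)=O(2^J).
$$
This proves (1).

**Part (ii): the construction.** Set $R_1=R_2=1$, $R_j=R(2^j)$ for $j\ge3$, and $\ell_j=\prod_{k\le j}(2R_k)^{-1}$. Let the variables $U_{j,i}$, $0\le i<2^j$, be independent and uniform on $\{0,\dots,R_j-1\}$. For $s\in[0,1)$ with binary digits $s_j$, infinitely many of them zero, define
$$
Q(s)=\sum_{j\ge1}\ell_j\big(R_js_j+U_{j,\lfloor2^js\rfloor}\big),\qquad Q(1)=1 .
$$
This is a mixed-radix expansion whose terms of index greater than $j$ sum to less than $\ell_j$. Comparing the first differing digits shows that $Q$ is strictly increasing.

Let $\mu$ be the image of $\lambda$ under $(s,x_2)\mapsto(Q(s),x_2)$. The distribution function $\Phi$ of its first marginal satisfies $\Phi\circ Q=\mathrm{id}$. Hence $\varphi\mapsto\varphi(Q(\cdot),\cdot)$ is an isometry from $\mathcal M^2\subset L^p(\mu)$ onto $\mathcal M^2\subset L^p(\lambda)$, and the packing numbers agree. We take
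$$
f(x)=\mathbf 1_{\Phi(x_1)+x_2\ge1}.
$$

**Part (ii): the error.** Let $\omega=(s,s',t)$ be uniform on $(0,\frac13)\times(\frac23,1)\times(\frac13,\frac23)$. For $j\ge3$ and $0\le i<2^j$, set
$$
y_{ji}=\Big(Q\big(\tfrac{i+s}{2^j}\big),\,1-\tfrac{i+t}{2^j}\Big),
\qquad
y'_{ji}=\Big(Q\big(\tfrac{i+s'}{2^j}\big),\,1-\tfrac{i+t}{2^j}\Big).
$$
Then $f(y_{ji})=0$ and $f(y'_{ji})=1$.

Condition on $\omega$ and on all $U_{k,\cdot}$ with $k\ne j$. The $i$-th pair is then a fixed pair of length less than $\ell_j$, translated by $\ell_jU_{j,i}$ along the first axis. By Lemma 4, the event $\mathcal B_j$ that some member of $\mathcal H_{2^j}$ separates at least half of these pairs has probability at most $2^{-j}$. This event is measurable, since it is a definable, hence Borel, condition on the points.

Since $\sum_{j\ge3}2^{-j}=1/4$, Fubini's theorem lets us fix the $U_{j,i}$ so that $\mathbb P_\omega(\mathcal B_j)\le1/4$ for all $j\ge3$.

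Take $2^j=n$. Outside $\mathcal B_j$, the classifier $h$ differs from $f$ on at least $n/2$ of the $2n$ points. As $\omega$ varies, the preimages of these points are uniformly distributed on $2n$ disjoint squares, each of area $1/(9n^2)$. Consequently,
$$
\mu(h\ne f)\ge\frac1{9n^2}\cdot\frac34\cdot\frac n2=\frac1{24n}\ge\frac1{384\,W}.
$$
This gives the stated bound for every $p$. ∎

## 5 Conclusion and other possible applications

For monotonic functions satisfying (1), packing numbers determine the approximation exponent of Heaviside networks and of fixed-depth ReLU networks, once $L\ge9$. For ReLU networks of free depth, they determine it only up to a factor of two, and this factor cannot be reduced.

Theorem 1 applies to other sets, again for every measure.

* Convex $1$-Lipschitz functions from $[0,1]^d$ to $[0,1]$ are max-generated by the positive parts of their supporting affine functions at interior points. A maximum of $n$ such functions is a ReLU network with $O(dn)$ weights and depth $O(\log n)$. Whenever (1) holds, (2) is therefore sharp up to log factors at logarithmic depth.
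* The unit Hölder ball of smoothness $s\le1$ is max-generated by the cones $\max(-1,\,t-|x-z|^s)$, with $|t|\le1$. Its packing numbers therefore control its approximation by maxima of cones.

We have not removed the log factors between Theorem 2 and Propositions 1 and 2. The sigmoid lower bounds of Theorem 3 concern the measures constructed there, and we do not settle the corresponding question for the Lebesgue measure.

---

# Supplementary Material

## A Proof of Lemma 2

At the point $(x_i,t_i)$, the piece used by a hidden neuron is determined by $K-1$ tests. One further test compares the output with $t_i$, so there are at most $KW$ tests per point. Each test asks whether $\pm(\text{pre-activation}-\text{constant})>0$.

Call the list of all answers, for a weight vector $w$, its *transcript*. Let $\Pi(m)$ be the largest possible number of transcripts on $m$ points, with repeated points allowed. It suffices to bound $\Pi(m)$.

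Given a transcript $\pi$, test $j$ reads $Q_j^\pi(w)>0$ for a polynomial $Q_j^\pi$. This polynomial is determined by the answers in earlier layers at the same point. Its degree is at most $\Delta$, where $\Delta=L$ if $\nu\le1$ and $\Delta=\nu^L$ otherwise.

**Step 1: reduction to $W$ points.** Choose small numbers $\delta_j>0$, one per test. Let $S_\pi\subset\mathbb R^W$ be the closed set defined by
$$
Q_j^\pi\ge2\delta_j\ \text{ when }\pi\text{ answers yes},
\qquad
Q_j^\pi\le\delta_j\ \text{ when }\pi\text{ answers no}.
$$
There are finitely many transcripts, so all the $S_\pi$ are nonempty when the $\delta_j$ are small enough. They are also pairwise disjoint. Indeed, at an earliest test where two transcripts differ, their polynomials coincide and their constraints are incompatible.

The image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ is a null set. We can therefore choose the $\delta_j$ so that no point satisfies $W+1$ constraints of any $S_\pi$ with equality.

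Choose $w\in S_\pi$ whose set $J$ of equality constraints has the largest size. Then $|J|\le W$. Let $Z$ be the algebraic set defined by these equalities, and let $C$ be the connected component of $Z$ containing $w$.

The set $C\cap S_\pi$ is closed in $C$. It is also open in $C$, since by maximality of $J$ all other constraints are strict at each of its points. Hence $C\subset S_\pi$, and so $C$ determines $\pi$.

To specify $C$, it suffices to give the following data.

1. A list of $W$ indices including every point with a test in $J$. There are at most $m^W$ choices.
2. The restriction of $\pi$ to these points. There are at most $\Pi(W)$ choices.
3. The set $J$. There are at most $(KW^2+1)^W$ choices.
4. A component of $Z$, which is determined by items 1–3. An algebraic subset of $\mathbb R^W$ defined by equations of degree at most $\Delta$ has at most $(2\Delta)^W$ components [Mil64].

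Therefore
$$
\Pi(m)\le m^W\,\Pi(W)\,\big(2\Delta(KW^2+1)\big)^W ,
$$
and the last factor is $e^{O(V)}$.

**Step 2: the case of $W$ points.** For every $\nu$, the trivial bound is $\Pi(W)\le2^{KW^2}$.

If $\nu=1$, fix the answers in the layers preceding a given layer. The tests in that layer involve at most $KW^2$ polynomials of degree at most $L$. Applying (W) to each layer gives $\Pi(W)\le(8eLKW)^{LW}$.

If $\nu=0$, fix the answers of the neurons preceding a given neuron $v$. Its pre-activations are then linear in its own $W_v$ weights, bias included. By (W), its tests have at most $(8eKW)^{W_v}$ outcomes. Since $\sum_vW_v=W$, we get $\Pi(W)\le(8eKW)^W$.

In every case $\Pi(W)\le e^{O(V)}$. ∎

## B Proof of Proposition 2

Put $\theta(u)=\rho(u+1)-\rho(u)$. This equals $\mathbf 1_{u\ge0}$ outside $(-1,0)$, and in particular on the integers. Any nonnegative intermediate quantity can be stored in one ReLU neuron.

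### B.1 Storing a sparse table

The next lemma is a form of the bit extraction technique [BMM98, VYS22].

**Lemma 5.** *For all integers $n,q,B\ge1$, there is a ReLU architecture with $O(n/q+qB)$ weights and depth $O(qB)$ that can compute every map $T$ from $\{0,\dots,2^B-1\}$ to itself with at most $n$ nonzero values.*

*Proof.* Sort the pairs $(k,T(k))$ with $T(k)\ne0$ by their key $k$. Split them into consecutive groups of size $q$, padding with pairs $(0,0)$ to obtain $\lceil n/q\rceil$ full groups. Let $Y_a$ be the integer whose $2qB$ binary digits list group $a$. Let $k_a$ be the smallest key of that group before padding, or $2^B$ if there is none.

On input $u$, the number
$$
Y=Y_1+\sum_{a\ge2}(Y_a-Y_{a-1})\,\theta(u-k_a)
$$
encodes the only group that can contain $u$ with a nonzero value. Extract its digits by computing, for $i=2qB-1,\dots,0$,
$$
\beta_i=\theta(Y-2^i),\qquad Y\leftarrow\rho(Y-2^i\beta_i).
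$$
Each of the $q$ keys $k'_l$ and values $v_l$ is a linear combination of $B$ digits. Finally,
$$
T(u)=\sum_{l\le q}\rho\big(v_l-2^B|u-k'_l|\big).
$$
The first step uses $O(n/q+1)$ weights and constant depth. The remaining steps use $O(qB)$ weights. ∎

### B.2 Construction of the network

Let $1\le n\le W^2$ and $f\in\mathcal M^d$. Theorem 1 and Lemma 3 give a function $g=\max_{i\le n}t_i\mathbf 1_{x\ge z_i}$ with $\|f-g\|\lesssim n^{-1/\alpha}$.

Round the $t_i$ and the coordinates of the $z_i$ down to multiples of $2^{-b}$. By regularity, this changes $g$ by at most $2^{-b}+(ndC_12^{-\eta b})^{1/p}$ in norm. We fix $b\asymp\log W$ so that this is at most $W^{-2/\alpha}$ for all $n\le W^2$. We may work on $[0,1)^d$, which has full measure.

If $z$ is a multiple of $2^{-b}$, then $[z,1)$ is a union of dyadic intervals of distinct lengths, all at least $2^{-b}$. Each rounded orthant is therefore a union of dyadic boxes, with at most one box of each shape $2^{-j_1}\times\dots\times2^{-j_d}$, where $\mathbf j\in\{0,\dots,b\}^d$. Consequently,
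$$
2^bg(x)=\max_{\mathbf j}\ T_{\mathbf j}\Big(\sum_{k=1}^d2^{b(k-1)}\lfloor2^{j_k}x_k\rfloor\Big).
$$
Here $T_{\mathbf j}$ assigns to a box the largest $2^bt_i$ among the orthants that use it, and $0$ if there is none. Lemma 5 applies to each $T_{\mathbf j}$ with $B=db+1$.

To obtain the digits of $x_k$, start from $y_0=x_k$ and compute, for $1\le j\le b$,
$$
\beta_j=\theta\big(\Lambda(y_{j-1}-2^{-j})\big),\qquad y_j=\rho(y_{j-1}-2^{-j}\beta_j).
$$
Then $\lfloor2^jx_k\rfloor=2\lfloor2^{j-1}x_k\rfloor+\beta_j$, unless $x_k$ lies within $1/\Lambda$ to the left of a multiple of $2^{-b}$. The measure of this exceptional set tends to $0$ as $\Lambda\to\infty$. We clip the final output to $[0,1]$, so its contribution to the error tends to $0$ as well.

We compute the maximum over $\mathbf j$ by a binary tree. For some $C\ge1$ depending only on $d$, the whole architecture has at most $Cb^d(n/q+qb)$ weights and depth at most $Cqb$. Take
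$$
q=\Big\lfloor\frac{L}{2Cb^{d+1}}\Big\rfloor,\qquad n=\Big\lfloor\frac{Wq}{2Cb^d}\Big\rfloor .
$$
If $q\ge1$, the constraints on weights and depth hold because $L\le W$. Moreover $1\le n\le W^2$ and $n\gtrsim LW/b^{2d+1}$, which gives the result. If $q=0$, then $L\lesssim\log^{d+1}W$, and the result follows from Proposition 1. ∎

## C Proof of Proposition 3

We repeat the construction of Theorem 3(i) with fewer candidate pairs. At level $j$, put $n=2^j$, $b_j=\lceil n^{1/\gamma}\rceil\le n$ and $R=2^{b_j}$. The $2R$ points of the array on $I_{ji}$ have first coordinates
$$
a_{ji}+\frac{k\,4^{-j}}{2R},\qquad 0\le k<2R.
$$
The proof of (1) applies whichever pairs are selected.

**Lower bound.** Consider the classifiers $\mathbf 1_{g>1/2}$ given by ReLU networks with at most $W_j=\lfloor c_*b_j\rfloor$ weights, where $c_*>0$ is a small constant. There are $e^{O(W_j^2)}$ architectures. By Lemma 2, the number $P$ of restrictions to the array satisfies
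$$
\log P\le W_j\log(2nR)+O(W_j^2)=O(c_*\,n\,b_j).
$$
Hence $P\le R^{n/8}$ when $c_*$ is small enough.

Along a line, each neuron at most doubles the number of affine pieces. So we may take $A=2^{W_j+1}\le R^{1/2}$ for large $j$. The bound (7) is then at most $(2R^{-1/8})^n$, which is less than $1$ for large $j$.

For these $j$, select pairs so that each of the classifiers separates fewer than half of them. For the remaining $j$, select pairs arbitrarily. Given a large $W$, the least $j$ with $W\le W_j$ satisfies $2^j\asymp W^\gamma$. Then (8) gives $E_\rho(W,W)\gtrsim W^{-\gamma/\alpha}$.

**Upper bound.** Fix $J$ and put $B=b_J+2J+1$. There are fewer than $2^{J+2}$ atoms of level at most $J$. The map $x\mapsto u=2^Bx_1$ sends them to distinct integers below $2^B$.

We shorten these integers by the hashing step of [FKS84]. The product of their pairwise differences has at most $2^{2J+4}B$ prime factors. One of the first $2^{2J+4}B+1$ primes, say $r$, therefore gives distinct residues, and it has $O(J)$ binary digits. The residue of $u$ modulo $r$ is computed with $O(B)$ weights by
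$$
u\leftarrow\rho\big(u-2^ir\,\theta(u-2^ir)\big),\qquad i=B-1,\dots,0 .
$$

Given $f\in\mathcal M^d$, round its values on these atoms to $\lceil J/\alpha\rceil$ binary places. By Lemma 5 with $q\asymp\sqrt{2^J/J}$, a network with $O(\sqrt{J2^J})$ weights returns these values from the residues. We clip its output to $[0,1]$.

The remaining atoms have total mass $O(2^{-Jp/\alpha})$, so the error is $O(2^{-J/\alpha})$. The total number of weights is $O(2^{J/\gamma}+\sqrt{J2^J})$. Taking the largest $J$ allowed by $W$ proves both statements. ∎
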